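# Distributionally Robust Markov Decision Processes without Independence

Claude

*Autonomous unpublished manuscript*

We study Markov decision processes whose random parameters are known only through nested confidence sets, each with a lower bound on its probability. Xu and Mannor solved this problem by backward induction when the parameters of different states are independent. We remove the independence assumption: every history carries its own parameter, and any joint law whose marginals respect the confidence levels is allowed. A saddle point still exists, and an optimal strategy is given by a backward induction over concave functions of one real variable, which reduces to theirs under independence. Our main result is a polynomial-time approximation scheme for standard confidence sets, when the levels of the inner sets are bounded away from one. Its exponent does not depend on the horizon or on the numbers of states, actions and confidence sets. No fully polynomial scheme exists unless P = NP.

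*Key words:* Markov decision process, distributional robustness, unknown dependence, approximation scheme.

*MSC2000 Subject Classification:* Primary: 90C40; Secondary: 90C47, 68W25

## 1. Introduction.

The rewards and transition probabilities of a Markov decision process (MDP) are rarely known exactly. Robust MDPs protect against the worst parameters in a given set (Iyengar [13], Nilim and El Ghaoui [19], Wiesemann et al. [21]). Xu and Mannor [22] refined this model with probabilistic information: the parameter of each state lies in the $i$th of $n$ nested sets with probability at least $\lambda_i$. Their main theorem states that, if the parameters of different states are independent, then the resulting game has a saddle point and backward induction yields an optimal strategy.

Later work admits richer information about each state, including moments and statistical distances (Yu and Xu [23], Chen et al. [4]; see Grand-Clément [7, Section 4.6] for a recent account). These extensions keep independence, which lets each parameter be replaced by its mean. Confidence statements about individual states, however, say nothing about dependence. If a state tends to have bad parameters precisely when the process is sent there, the strategy computed under independence can lose almost the entire reward (Example 3.1).

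Some structured couplings between states are tractable in robust MDPs (Mannor et al. [17], Goyal and Grand-Clément [6]), but ordinary Bellman equations hold only in restricted settings (Grand-Clément et al. [8], Benyamine et al. [3]). For an unknown model that stays fixed, Li and Zhou [16] obtain saddle points and a recursion over posterior distributions, leaving computational methods open. Worst cases over joint laws with given marginals are classical in single-stage problems (Meilijson and Nádas [18]), and can be NP-hard to compute even there (Agrawal et al. [2]).

In this paper we treat the nested-set problem under arbitrary dependence.

- Theorem 3.1 extends the main theorem of [22] to a family of models ranging from independence to arbitrary dependence.
- Theorem 3.2, the main result, computes an $\varepsilon$-optimal strategy in time $(NK)^{O(\varepsilon^{-1}\log^2K)}$. Here $N$ is the input length and $K=1/(\varepsilon(1-\lambda_{n-1}))$.
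- Theorem 3.3 excludes running time polynomial in $N$ and $1/\varepsilon$ unless P = NP, even when $\lambda_{n-1}=1/2$.

We know of no earlier approximation scheme for MDPs whose random transition probabilities have unknown dependence.

Theorem 3.1 combines standard duality with a recursion over promised values in the manner of Abreu et al. [1]. The difficulty lies in computing it. A promise is now a function, and recording a concave function to accuracy $\varepsilon/T$, as one would for $T$ stages, takes on the order of $\sqrt{T/\varepsilon}$ bits. We show that the promises can be made periodic on a logarithmic scale and then smoothed simultaneously, at a total cost $O(\varepsilon)$. They become trigonometric polynomials whose degree is independent of $T$. Smoothing a family of Bellman inequalities is an idea of Krylov [15]. Periodization of log-likelihood ratios is used in privacy accounting (Koskela et al. [14]), and dynamic programming over rounded Fourier-analytic data appears in Diakonikolas et al. [5].

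We remark that parameters are attached to histories here, as in the dynamic model of [13]. Under independence this changes neither the value nor the strategy of [22]. Under dependence it makes the adversary stronger, so our reward guarantees also hold when parameters are attached to states. The value of that smaller model is NP-hard to approximate (Theorem 3.3).

Section 2 fixes notation. Sections 3 and 4 treat the finite and the discounted infinite horizon, and Section 5 lists open questions.

## 2. Preliminaries.

The state set $S$ and the action sets $A_s$ are finite, and $\Delta(s)$ is the probability simplex on $A_s$. A parameter of state $s$ is a pair $\theta=(p,r)$ of transition probabilities $p(s'|a)$ and rewards $r(a)$. A *confidence vector* $\lambda$ satisfies $0=\lambda_0\le\lambda_1\le\dots\le\lambda_n=1$.

**Assumption 2.1** *Each state has nonempty convex compact parameter sets $\mathcal P_s^1\subseteq\dots\subseteq\mathcal P_s^n$, and $\kappa\triangleq1-\lambda_{n-1}>0$.*

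The last condition loses nothing, since layers beyond the first one of probability one can be discarded. Let $\mathcal C_s(\lambda)$ be the set of laws $\mu_s$ with $\mu_s(\mathcal P_s^i)\ge\lambda_i$ for all $i$, and put $\tau=(1-\lambda_1,\dots,1-\lambda_{n-1})$.

**Assumption 2.2** *When the horizon $T$ is finite:*

*(i) The states are partitioned into stages $S_1=\{s^{\rm ini}\},S_2,\dots,S_T$, and transitions lead to the next stage. Stage $T$ pays nothing, and any discount is included in the rewards.*

*(ii) From every history, the expected reward-to-go lies in $[0,1]$ for all strategies and parameters.*

Part (ii) fixes the unit of accuracy. It holds, for example, if rewards lie in $[0,1/T]$ or if the objective is the probability of reaching a target. It implies $|r(a)|\le1$.

A history is a sequence $h=(s_1,a_1,\dots,s_t)$, with last state $s(h)$ and children $has'$. The initial history is $o$, and $H$ is the set of nonterminal histories. A strategy $\pi\in\Pi^{HR}$ specifies $\pi_h\in\Delta(s(h))$ for each $h\in H$. Each $h\in H$ has an unobserved parameter $\theta_h=(p_h,r_h)\in\mathcal P^n_{s(h)}$.

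Let $z_h$ be the product of the action probabilities along $h$, and $x_h$ the product of the transition probabilities. The expected total reward is

$$u(\pi,\theta)=\sum_{h\in H}z_hx_h\sum_a\pi_h(a)r_h(a).\tag{1}$$

It is affine in each $\theta_h$ separately. All logarithms are natural.

## 3. Dependent parameters: finite-horizon case.

We first specify the admissible laws. Let $\rho\le\lambda$ be a second confidence vector. The set $\mathcal C(\lambda,\rho)$ consists of the laws $\mu$ of $(\theta_h)_{h\in H}$ such that

(a) the marginal of each $\theta_h$ belongs to $\mathcal C_{s(h)}(\lambda)$;

(b) $\mu$ is a mixture of product laws whose factors belong to the sets $\mathcal C_{s(h)}(\rho)$.

Thus $\rho$ gives the confidence levels that survive conditioning on a common cause. For $\rho=\lambda$ we obtain the mixtures of the product laws of [22], indexed by histories. For $\rho=\rho^0\triangleq(0,\dots,0,1)$, condition (b) is vacuous because every law is a mixture of point masses. This is the case of *arbitrary dependence*.

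**Definition 3.1** *Let $\operatorname{val}(\pi)=\inf_{\mu\in\mathcal C(\lambda,\rho)}\mathbb E_\mu u(\pi,\theta)$ and $v^*=\sup_{\pi}\operatorname{val}(\pi)$. A strategy is* distributionally robust *if $\operatorname{val}(\pi)=v^*$, and* $\varepsilon$-optimal *if $\operatorname{val}(\pi)\ge v^*-\varepsilon$.*

We append to each parameter a vector $y$ that records which confidence sets may be violated. Let $\mathbf 1_{<l}\in\{0,1\}^{n-1}$ have ones in exactly its first $l-1$ coordinates, and set

$$E_s^i=\bigcup_{l\le i}\mathcal P_s^l\times\{\mathbf 1_{<l}\},\qquad \Theta_s=\sum_{i=1}^n(\rho_i-\rho_{i-1})\operatorname{conv}E_s^i .$$

The set $\Theta_s$ is convex and compact, and contains $\mathcal P_s^1\times\{0\}$. Its points $(p,r,y)$ satisfy $(p,r)\in\mathcal P_s^n$ and $0\le y_j\le1-\rho_j$.

**Definition 3.2** *Define sets $\Phi_s$ of concave functions on $[0,1]$, called* promises, *as follows.*

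*(i) For $s\in S_T$, let $\Phi_s=\{0\}$.*

*(ii) For $s\in S_t$ with $t<T$, let $\Phi_s$ consist of the functions*

$$\varphi(x)=\min_{(p,r,y)\in\Theta_s}\Big\{\alpha^\top(y-\tau)+\sum_aq(a)\Big[x\,r(a)+\sum_{s'\in S_{t+1}}\varphi_{as'}\big(x\,p(s'|a)\big)\Big]\Big\},\tag{2}$$

*where $q\in\Delta(s)$, $\alpha\ge0$ and $\varphi_{as'}\in\Phi_{s'}$.*

*(iii) A* D-robust strategy *starts with a promise maximizing $\varphi(1)$ over $\Phi_{s^{\rm ini}}$. At each history it writes its promise in the form (2), plays $q$, and continues with $\varphi_{as'}$ after observing $(a,s')$.*

To compare with [22], take $\rho=\lambda$. The projection of $\Theta_s$ on $(p,r)$ is then their set $\hat{\mathcal P}_s=\sum_i(\lambda_i-\lambda_{i-1})\mathcal P_s^i$. Let $\tilde v$ be the value function of the robust MDP with these sets. Since $y\le\tau$ on $\Theta_s$, induction gives $\varphi(x)\le x\tilde v(s)$ for all $\varphi\in\Phi_s$. Equality holds when $\alpha=0$ and maximizing actions of the robust Bellman equation are used throughout. Hence their S-robust strategies are D-robust, and the following theorem extends [22, Theorem 3.1] to every $\rho\le\lambda$.

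**Theorem 3.1** *Under Assumptions 2.1 and 2.2:*

*(i) D-robust strategies exist, each of them is distributionally robust, and $v^*=\max\{\varphi(1):\varphi\in\Phi_{s^{\rm ini}}\}$.*

*(ii) There is a finitely supported $\mu^*\in\mathcal C(\lambda,\rho)$ such that every D-robust strategy $\pi^*$ satisfies*

$$\max_{\pi\in\Pi^{HR}}\mathbb E_{\mu^*}u(\pi,\theta)=\mathbb E_{\mu^*}u(\pi^*,\theta)=\min_{\mu\in\mathcal C(\lambda,\rho)}\mathbb E_\mu u(\pi^*,\theta).$$

**Proof.** We replace $\mu$ by a random element of $\Xi=\prod_{h\in H}\Theta_{s(h)}$, dualize the marginal constraints, and identify the dual function with (2). For $\xi=(\theta_h,y_h)_h\in\Xi$, write $u(\pi,\xi)=u(\pi,\theta)$. Call a random $\xi$ *feasible* if $\mathbb Ey_h\le\tau$ for all $h$.

**Lemma 3.1** *For each $\mu\in\mathcal C(\lambda,\rho)$ there is a feasible $\xi$ with $\mathbb Eu(\pi,\xi)=\mathbb E_\mu u(\pi,\theta)$ for all $\pi$, and conversely. If $\xi$ takes finitely many values, $\mu$ can be chosen finitely supported.*

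**Proof.** Given $\mu$, append to $\theta_h$ the indicators of the events $\theta_h\notin\mathcal P^j_{s(h)}$, $j<n$. Let $\xi_h$ be the mean of this vector conditional on the mixing variable in (b). Conditionally, the vector lies in $E^i_{s(h)}$ with probability at least $\rho_i$. The conditional mean of any linear function of it is therefore at most the average, with weights $\rho_i-\rho_{i-1}$, of the maxima of that function over the nested sets $E^i_{s(h)}$. By separation, $\xi_h\in\Theta_{s(h)}$; this is the argument of [22, Lemma 3.3]. Condition (a) gives feasibility. Conditional independence and (1) give equality of the rewards.

Conversely, each $(\theta,y)\in\Theta_s$ is the mean of a law $\sum_i(\rho_i-\rho_{i-1})\nu_i$ with $\nu_i$ finitely supported on $E_s^i$. By Carathéodory's theorem a fixed number of atoms suffices, and taking the lexicographically least representation makes the choice Borel. The parameter marginal of this law lies in $\mathcal C_s(\rho)$, has mean $\theta$, and gives the complement of $\mathcal P_s^j$ probability at most $y_j$. Form the product of these marginals over $h$ and mix over $\xi$. □

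**Lemma 3.2** *The game on $\Pi^{HR}\times\mathcal C(\lambda,\rho)$ has a saddle point whose second component is finitely supported. For each $\pi$,*

$$\operatorname{val}(\pi)=\max_{(\alpha_h)\ge0}\ \min_{\xi\in\Xi}\Big\{u(\pi,\xi)+\sum_{h\in H}z_h\alpha_h^\top(y_h-\tau)\Big\},\tag{3}$$

*and every maximizer satisfies $\sum_hz_h\alpha_h^\top\tau\le1$.*

**Proof.** The vectors $(z_h\pi_h(a))_{h,a}$ form a polytope, the sequence form of the strategies (von Stengel [20]). Let $\mathcal M$ be the convex hull of the vectors $\big((x_hr_h(a))_{h,a},(y_h)_h\big)$ for $\xi\in\Xi$. It is compact and contains the mean of this vector for every random $\xi$. Each of its points is the mean for some finitely valued $\xi$.

By Lemma 3.1, the adversary in effect chooses a point of $\mathcal M$ with $y_h\le\tau$ for all $h$. The payoff (1) is bilinear in the two players' vectors, so the minimax theorem gives the saddle point.

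Some point of $\mathcal M$ has $y_h=0<\tau$ for all $h$. By Slater's condition, Lagrangian duality holds for the adversary's problem and the dual optimum is attained. If $z_h=0$, then $u$ does not depend on $\xi_h$, and the multiplier at $h$ may be set to zero. Writing the remaining multipliers as $z_h\alpha_h$ gives (3). Finally, taking every $y_h=0$ in (3) shows $0\le\operatorname{val}(\pi)\le1-\sum_hz_h\alpha_h^\top\tau$. □

We now finish the proof of Theorem 3.1. Choosing $(q,\alpha)$ in (2) at every history amounts to choosing a pair $(\pi,(\alpha_h))$. Different children of a history have disjoint sets of descendants, so their minimizations separate. By backward induction, the resulting initial promise, evaluated at $1$, equals the inner minimum in (3). Maximizing $\varphi(1)$ is thus the same as maximizing (3) jointly over $\pi$ and $(\alpha_h)$. Lemma 3.2 shows that this maximum is attained and equals $v^*$, which proves (i). Every optimal strategy forms a saddle point with the law from Lemma 3.2, which proves (ii). □

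Neither the independent model nor the robust MDP approximates the dependent model.

**Example 3.1** Let $n=2$, $\lambda_1=1-1/m$ with $m\ge3$, and $\rho=\rho^0$. Call a state *risky* if it pays $1$ on $\mathcal P^1$ and any amount in $[0,1]$ on $\mathcal P^2$. Suppose one initial action pays $1-2/m$ for sure, while the other leads to one of $m$ risky states according to an unrestricted transition law. Under independence the second action is worth $1-1/m$, so it is chosen. A dependent law can pick a risky state uniformly, set its reward to zero, and send the process there. The S-robust strategy thus loses $1-2/m$.

If instead there is a single risky state and the sure payment is $1/m$, the robust MDP with sets $\mathcal P^2$ takes the sure payment. It also loses $1-2/m$.

We now turn to computation. Let $N$ be the input length, which is at least $|S|$, $T$, $n$ and each $|A_s|$. The following condition takes the place of the separation oracle used in [22].

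**Definition 3.3** *A* path description *of $\Theta_s$ consists of a compact set $E_s$ with convex hull $\Theta_s$ and a routine that, given an integer $M$, builds an acyclic directed graph in time polynomial in $N$ and $M$. Each arc assigns a rational value to at most one coordinate of $(p,r,y)$, with probabilities in $[0,1]$. Each source–sink path assigns every coordinate exactly once. The set of points so obtained is within Hausdorff distance $1/M$ of $E_s$ in the maximum norm.*

**Example 3.2 (Listed scenarios)** Suppose each $\mathcal P_s^i$ is the convex hull of listed points and $\rho$ takes a bounded number of distinct values, as $\rho^0$ does. Then $\Theta_s$ is the convex hull of polynomially many points, and we use one path for each.

**Example 3.3 (Norm balls)** Let $\rho=\rho^0$. Suppose $\mathcal P_s^i$ confines $r$ to a box and $p$ to an $\ell_1$, $\ell_2$ or $\ell_\infty$ ball around nominal transition probabilities, with one ball per state or one per action. Take $E_s=E_s^n$ and use one subgraph per layer. Round the center to a fine grid, and keep the grid-valued transition laws in a slightly enlarged ball. The graph only needs to remember the partial sum of the current row of $p$ and the partial sum of absolute or squared deviations. These take polynomially many values. Every point of the ball is near a retained point, and every retained point enters the ball after a small step toward the center.

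**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold, let $\varepsilon\in(0,1/2]$, and put $K=1/(\varepsilon\kappa)$. Some $\varepsilon$-optimal strategy uses, besides the current state, only $O(\varepsilon^{-1}\log^2K\cdot\log(NK))$ bits of randomly updated memory. If the sets $\Theta_s$ have path descriptions, then such a strategy, and a number within $\varepsilon$ of $v^*$, can be computed in time*

$$(NK)^{O(\varepsilon^{-1}\log^2K)}.$$

**Proof.** We run backward induction over a finite family of approximate promises. Lemma 3.3 implements one step, Lemma 3.4 shows that accepted promises can be kept, and Lemma 3.5 shows that a nearly optimal promise is accepted. If no path description is given, take $E_s=\Theta_s$.

After rescaling $\varepsilon$, it suffices to obtain error $21\varepsilon$ when $1/\varepsilon$ is an integer and is at least $1000$. Set

$$L=\lceil24\log K\rceil,\qquad D=2L^2/\varepsilon,\qquad\delta=\varepsilon/T,\qquad\eta=1/\lceil(N+K^7)/\delta\rceil,$$

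and $\mathcal B=\{\eta,2\eta,\dots,1/\eta\}$. Since $K\ge1000$, we have $2D+1\le K^3/2$ and $K^6\le e^{L/4}\le2K^6$.

A *label* is a pair $\ell=(v_\ell,\psi_\ell)$. Here $v_\ell\in[0,1]$ is a multiple of $\eta$. The function $\psi_\ell$ is a real trigonometric polynomial of period $L$ and degree at most $D$, whose $2D+1$ coefficients are multiples of $\eta$ in $[-2K^2,2K^2]$. There are $(NK)^{O(D)}$ labels, and $|\psi_\ell|\le K^5$. Together with a budget $B>0$ for the multipliers, a label represents the approximate promise

$$x\mapsto v_\ell x+\sqrt{xB}\;\psi_\ell(\log(x/B))-B .$$

At terminal states, only the zero label is accepted. Suppose the accepted labels at stage $t+1$ are known, and let $s\in S_t$. A *move* consists of $q\in\Delta(s)$, $\alpha\ge0$ and weights $w=w(a,s',b,\ell')\ge0$, where $b\in\mathcal B$ and $\ell'$ is accepted at $s'\in S_{t+1}$, such that

$$\sum_{b,\ell'}w(a,s',b,\ell')=q(a)\quad\text{for all }a,s',\qquad\alpha^\top\tau+\sum wb\le1+\delta.\tag{4}$$

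Unmarked sums involving $w$ run over all four indices, and within them $p$ stands for $p(s'|a)$. The move *supports $\ell$ with slack $\delta'$* if, for all $(p,r,y)\in E_s$ and $|\zeta|\le L/2$,

$$g\triangleq\sum_aq(a)r(a)+\sum w\,p\,v_{\ell'}-v_\ell\ge-\delta',\tag{5}$$

$$\psi_\ell(\zeta)\le\delta'+g\,e^{\zeta/2}+\alpha^\top y\,e^{-\zeta/2}+\sum w\sqrt{pb}\;\psi_{\ell'}\big(\zeta+\log(p/b)\big).\tag{6}$$

Terms with $p=0$ are zero.

**Lemma 3.3** *Given a path description, there is a test, running in time $(NK)^{O(D)}$, that either fails or returns a move supporting $\ell$ with slack $2\delta$. It does not fail if some move supports $\ell$ with slack $\delta$.*

**Proof.** The moves form a rational polytope, on which the variables sum to at most $1+|S|+2/\kappa$. Conditions (5) and (6) are linear in the move. Each is a sum of terms depending on $\zeta$ and on at most one coordinate of $(p,r,y)$.

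The coefficients are Lipschitz in $(\sqrt p,r,y,\zeta)$, with constants polynomial in $N$ and $K$. For the last term of (6), this holds because the derivative of $c\mapsto c\,\psi(\zeta+2\log c-\log b)$ is bounded by $\|\psi\|_\infty+2\|\psi'\|_\infty$. We can therefore replace $E_s$ by path points, restrict $\zeta$ to a grid, and round the coefficients term by term, all at inverse polynomial precision, while changing each constraint by at most $\delta/2$.

Impose the resulting constraints with slack $3\delta/2$. A move with slack $\delta$ satisfies them, and any solution supports $\ell$ with slack $2\delta$. For each grid value of $\zeta$, a most violated constraint is found by a shortest path computation. The ellipsoid method finds a point in a rational polytope, or proves it empty, in time polynomial in its dimension and in the encoding length of a single constraint, given such a separation routine (Grötschel et al. [9]). □

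The algorithm works backward through the stages, tests every label at every state, and accepts those for which a move is returned. It stores these moves. For the existence claim, accept instead the labels that have a move with slack $\delta$. For a label $\ell$ accepted at $s^{\rm ini}$ and $b_0\in\mathcal B$ with $b_0\le1$, define

$$\operatorname{score}(\ell,b_0)=v_\ell+\sqrt{b_0}\;\psi_\ell(-\log b_0)-b_0 .$$

The associated strategy remembers only the current label, starting from $\ell$. It plays the stored $q$. After observing $(a,s')$, it draws $(b,\ell')$ with probability $w(a,s',b,\ell')/q(a)$ and continues with $\ell'$.

**Lemma 3.4** *This strategy has value at least $\operatorname{score}(\ell,b_0)-10\varepsilon$.*

**Proof.** Consider the tree whose nodes $\nu$ are histories together with the draws $(b,\ell')$. Let $z_\nu$ be the product of the weights $w$ along $\nu$, and let $B_\nu$ be $b_0$ times the product of the factors $b$. Write $q_\nu,\alpha_\nu$ for the stored move and $\psi_\nu$ for the polynomial of the current label.

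By (4), the strategy is equivalent to a $\pi\in\Pi^{HR}$ with $z_h\pi_h(a)=\sum z_\nu q_\nu(a)$, the sum being over the nodes with history $h$. In (3), choose multipliers with $z_h\alpha_h=\sum z_\nu B_\nu\alpha_\nu$. The expression in (3) is affine in each $\xi_h$, so it is enough to bound it for $\xi\in\prod_hE_{s(h)}$.

Fix such a $\xi$. Each node inherits $x_\nu$ and $y_\nu$ from its history, and $g_\nu$ is given by (5). By (4), the values of $zx$ at the children of $\nu$ sum to $z_\nu x_\nu$. The values of $zB$ at the children, plus $z_\nu B_\nu\alpha_\nu^\top\tau$, sum to at most $(1+\delta)z_\nu B_\nu$. Since $(1+\delta)^T\le1+2\varepsilon$, for every set $U$ of nodes none of which descends from another,

$$\sum_{\nu\in U}z_\nu x_\nu\le1,\qquad\sum_{\nu\in U}z_\nu B_\nu\le2.\tag{7}$$

Summing over all nonterminal nodes, we also obtain

$$\sum_\nu z_\nu B_\nu\alpha_\nu^\top\tau\le b_0+2\varepsilon,\qquad u(\pi,\xi)=v_\ell+\sum_\nu z_\nu x_\nu g_\nu,\tag{8}$$

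the identity by telescoping.

Let $\zeta_\nu=\log(x_\nu/B_\nu)$ and $\Psi_\nu=z_\nu\sqrt{x_\nu B_\nu}\,\psi_\nu(\zeta_\nu)$, with $\zeta_\nu=-\infty$ and $\Psi_\nu=0$ if $x_\nu=0$. If $\nu$ is nonterminal and $|\zeta_\nu|\le L/2$, multiplying (6) by $z_\nu\sqrt{x_\nu B_\nu}$ gives

$$\Psi_\nu\le2\delta z_\nu\sqrt{x_\nu B_\nu}+z_\nu\big(x_\nu g_\nu+B_\nu\alpha_\nu^\top y_\nu\big)+\sum_{\nu'\text{ child of }\nu}\Psi_{\nu'}.\tag{9}$$

At every other node, $\Psi_\nu\le K^5e^{-L/4}z_\nu(x_\nu+B_\nu)\le\varepsilon z_\nu(x_\nu+B_\nu)$.

Apply (9) from the root, stopping on each branch at the first node of the second kind. By (7), the stopping nodes contribute at most $3\varepsilon$. By (7) and the Cauchy–Schwarz inequality at each stage, the slack terms contribute at most $2\sqrt2\,\delta T\le3\varepsilon$. By (5), the terms $z_\nu(x_\nu g_\nu+B_\nu\alpha_\nu^\top y_\nu)$ of the unused nodes sum to at least $-2\delta T=-2\varepsilon$. Hence

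$$\sum_\nu z_\nu\big(x_\nu g_\nu+B_\nu\alpha_\nu^\top y_\nu\big)\ge\sqrt{b_0}\;\psi_\ell(-\log b_0)-8\varepsilon .$$

Combining this with (8) and (3) proves the lemma. □

**Lemma 3.5** *Some accepted initial label $\ell$ and some $b_0\in\mathcal B$ with $b_0\le1$ satisfy $\operatorname{score}(\ell,b_0)\ge v^*-10\varepsilon$.*

**Proof.** We build labels from an optimal strategy in five steps. In sums over $(a,s')$ we write $h'=has'$.

*Step 1: budgets.* Let $\pi^*$ be optimal, and put $\pi_h(a)=(1-\eta|A_{s(h)}|)\pi_h^*(a)+\eta$. Making this change at one stage alters $u$ by at most $N\eta$, so $\operatorname{val}(\pi)\ge v^*-\varepsilon$. Let $(\alpha_h)$ attain (3) for $\pi$, and define

$$C_h=\alpha_h^\top\tau+\sum_{a,s'}\pi_h(a)C_{h'},$$

with $C_h=0$ at terminal histories. Lemma 3.2 gives $C_o\le1$.

Let $B_o$ be the least positive multiple of $\eta$ that is at least $C_o$. Proceeding forward, let $b_{h'}$ be the least positive multiple of $\eta$ that is at least $C_{h'}/B_h$, and put $B_{h'}=b_{h'}B_h$. Then $C_h\le B_h$ for all $h$. Since $C_{h'}\le C_h/\eta$, we have $b_{h'}\in\mathcal B$. With $\bar\alpha_h=\alpha_h/B_h$,

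$$\bar\alpha_h^\top\tau+\sum_{a,s'}\pi_h(a)b_{h'}\le C_h/B_h+|S|\eta\le1+\delta.\tag{10}$$

In particular, (7) holds on the tree of histories.

*Step 2: nonnegative costs.* Set $V_h=0$ at terminal histories. Going backward, choose $V_h$ so that

$$g_h(p,r,y)=\sum_a\pi_h(a)\Big[r(a)+\sum_{s'}p(s'|a)V_{h'}\Big]-V_h$$

has minimum zero on $E_{s(h)}$. Then $V_h\in[0,1]$, since it is the reward-to-go for some parameters. By telescoping, the sum of $zxg$ over $h$ and its descendants is $z_hx_h$ times the difference between the reward-to-go and $V_h$. This sum is therefore at most $z_hx_h$.

For $c>0$, put

$$G(c)=\min_{\xi\in\prod_hE_{s(h)}}\sum_{h\in H}z_h\big[c\,x_hg_h(\xi_h)+\alpha_h^\top y_h\big].$$

Each $E_s$ contains a point with $y=0$, because its convex hull does and $y\ge0$. Using (3), we obtain

$$\operatorname{val}(\pi)=V_o+G(1)-C_o,\qquad0\le G(1)\le1,\qquad G(c)\ge\min\{c,1\}G(1).\tag{11}$$

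*Step 3: periodic costs.* Let $f$ be the continuous $L$-periodic function given on $[-L/2,L/2]$ by

$$f(\zeta)=e^{\zeta/2}\min\big\{1,(1+\log K-|\zeta|)_+\big\}.$$

Note that $0\le f\le2\sqrt K$. Set $\psi_h^0=0$ at terminal histories, and otherwise

$$\psi_h^0(\zeta)=\min_{(p,r,y)\in E_{s(h)}}\Big\{g_h\,f(\zeta)+\bar\alpha_h^\top y\,f(-\zeta)+\sum_{a,s'}\pi_h(a)\sqrt{pb_{h'}}\;\psi^0_{h'}\big(\zeta+\log(p/b_{h'})\big)\Big\},\tag{12}$$

where $p$ again abbreviates $p(s'|a)$ in the sum. These functions are continuous, nonnegative and $L$-periodic. We need two estimates, neither of which deteriorates with $T$.

The first is $\psi_h^0\le K^2$. We show by induction that $\psi_h^0\le Q_t\triangleq(4\sqrt K/\kappa)(1+\delta)^{T-t}$ at stage $t$. Choose a point with $g_h=0$ in (12), and let $\beta=\bar\alpha_h^\top\tau$. Then $\bar\alpha_h^\top y\le\beta/\kappa$. By Cauchy–Schwarz and (10),

$$\sum_{a,s'}\pi_h(a)\sqrt{pb_{h'}}\le\sqrt{1+\delta-\beta}\le1+(\delta-\beta)/2 .$$

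Hence $\psi_h^0\le2\sqrt K\beta/\kappa+Q_{t+1}\big(1+(\delta-\beta)/2\big)\le Q_t$. Finally, $Q_t\le8\sqrt K/\kappa\le K^2$.

The second estimate is

$$\Gamma(c)\triangleq\sqrt{cB_o}\;\psi_o^0(\log(c/B_o))\ge G(c)-4\varepsilon\qquad(0<c\le2).\tag{13}$$

To prove it, put $\zeta_h=\log(cx_h/B_h)$. Unfolding (12) gives

$$\Gamma(c)=\min_\xi\sum_{h\in H:\,x_h>0}z_h\Big[c\,x_hg_h(\xi_h)\,e^{-\zeta_h/2}f(\zeta_h)+\alpha_h^\top y_h\,e^{\zeta_h/2}f(-\zeta_h)\Big].$$

Every summand is nonnegative, and it equals the corresponding summand of $G(c)$ when $|\zeta_h|\le\log K$. Take a minimizing $\xi$. Let $U$ contain the first nonterminal history on each branch, if any, with $|\zeta_h|>\log K$, including the case $x_h=0$. For each $h\in U$, change $\xi$ at $h$ and its descendants as follows.

- If $cx_h>KB_h$, use points with $g=0$. The subtree then contributes at most $z_hC_h/\kappa\le z_hB_h/\kappa\le2\varepsilon z_hx_h$ to the sum defining $G(c)$.
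- If $cx_h<B_h/K$, use points with $y=0$. By Step 2, the subtree contributes at most $cz_hx_h\le\varepsilon z_hB_h$.

By (7), these contributions total at most $4\varepsilon$. The other histories contribute at most $\Gamma(c)$. This proves (13).

*Step 4: smoothing.* Let $\omega$ be the fundamental angular frequency for period $L$, and let $m=2L/\varepsilon$. Consider the Jackson-type kernel

$$J(\zeta)=c_J\left(\frac{\sin(m\omega\zeta/2)}{m\sin(\omega\zeta/2)}\right)^{2L},$$

normalized to have integral one on $[-L/2,L/2]$. It is a multiple of the $L$th power of a Fejér kernel. Hence it is an even nonnegative trigonometric polynomial of degree $L(m-1)\le D$.

The ratio in parentheses is at least $1/2$ for $|\zeta|\le L/(2m)$. Its absolute value is at most $L/(2m|\zeta|)\le1/4$ for $\varepsilon\le|\zeta|\le L/2$. The mass of $J$ outside $[-\varepsilon,\varepsilon]$ is therefore at most $m4^{-L}$, and our choice of $L$ gives $2\sqrt K\,m4^{-L}\le\varepsilon e^{-L/4}/4$. Since $f(\zeta)\le e^{\zeta/2}$ for $|\zeta|\le L/2+\varepsilon$, periodic convolution satisfies

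$$(f*J)(\zeta)\le e^{\varepsilon/2}e^{\zeta/2}+\varepsilon e^{-L/4}/4\le(1+\varepsilon)e^{\zeta/2}\qquad(|\zeta|\le L/2).\tag{14}$$

Put $\psi_h^1=(\psi_h^0*J)/(1+\varepsilon)$. This is a trigonometric polynomial of degree at most $D$ with values in $[0,K^2]$, so its coefficients lie in $[-2K^2,2K^2]$.

For each fixed point of $E_{s(h)}$, equation (12) gives an inequality valid for all real $\zeta$. Convolution with $J$ preserves this inequality and commutes with its translations. Applying (14) at $\zeta$ and $-\zeta$, we get, for $|\zeta|\le L/2$,

$$\psi_h^1(\zeta)\le g_he^{\zeta/2}+\bar\alpha_h^\top y\,e^{-\zeta/2}+\sum_{a,s'}\pi_h(a)\sqrt{pb_{h'}}\;\psi^1_{h'}\big(\zeta+\log(p/b_{h'})\big).\tag{15}$$

There is no error term in (15). The cost of smoothing is paid only at the root. Indeed, $\Gamma\ge0$ everywhere, and (11) and (13) give $\Gamma(e^\zeta)\ge G(1)-5\varepsilon$ for $|\zeta|\le\varepsilon$. Since $J$ has mass at least $1-\varepsilon$ on this interval,

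$$\sqrt{B_o}\;\psi_o^1(-\log B_o)=\frac1{1+\varepsilon}\int_{-L/2}^{L/2}J(\zeta)e^{-\zeta/2}\Gamma(e^\zeta)\,d\zeta\ge(1-3\varepsilon)\big(G(1)-5\varepsilon\big)_+\ge G(1)-8\varepsilon.\tag{16}$$

*Step 5: rounding.* Round $V_h$ and the coefficients of $\psi_h^1$ toward zero to multiples of $\eta$. This gives a label $\ell_h$. Take $q=\pi_h$, $\alpha=\bar\alpha_h$ and $w(a,s',b_{h'},\ell_{h'})=\pi_h(a)$, with all other weights zero. Condition (4) follows from (10).

Rounding lowers $g_h$ by at most $\eta$, so (5) holds with slack $\delta$. It changes each polynomial by at most $(2D+1)\eta$, and $\sum w\sqrt{pb}\le2$. By (15), condition (6) holds with slack $\big(e^{L/4}+3(2D+1)\big)\eta\le\delta$. Backward induction now shows that every $\ell_h$ is accepted. By (11) and (16),

$$\operatorname{score}(\ell_o,B_o)\ge V_o+G(1)-C_o-8\varepsilon-(2D+3)\eta\ge v^*-10\varepsilon.\qquad\square$$

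To finish the proof of Theorem 3.2, select a pair $(\ell,b_0)$ whose score is within $\varepsilon$ of the largest. By Lemmas 3.4 and 3.5, its strategy is $21\varepsilon$-optimal and its score is within $11\varepsilon$ of $v^*$. The number of labels and Lemma 3.3 give the stated memory and time, because $D=O(\varepsilon^{-1}\log^2K)$. □

The next theorem shows that three features of Theorem 3.2 cannot simply be dropped unless P = NP: the superpolynomial dependence on $1/\varepsilon$, the need for more than a separation oracle, and the indexing of parameters by histories. Max-Cut was used to prove hardness of worst-case couplings in [2].

**Theorem 3.3** *Let $\rho=\rho^0$.*

*(i) Unless P = NP, no algorithm approximates $v^*$ within $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$. This holds with listed scenarios, $\kappa=1/2$, and at most two actions and two successors per state.*

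*(ii) Let $n=2$, $\lambda_1=1/2$ and $T\le4$, with one action per state. Approximating the value within some absolute constant is NP-hard in each of two variants: (a) the sets are only required to have polynomial separation oracles; (b) scenarios are listed, but histories ending in the same state must share one parameter.*

**Proof.** Take a graph on $\{1,\dots,k\}$ with nonempty edge set $F$ and maximum cut size $\mathrm{MC}$. It is NP-hard to approximate $\mathrm{MC}$ within any fixed ratio better than $16/17$ (Håstad [10]). In particular, computing it is NP-hard (Karp [12]).

*Part (i).* Let $m=2|F|$, $n=m+1$ and $d=1/(8k^2n^2)$. Put $\lambda_i=i/(2m)$ for $i\le m$, and $c_i=\lambda_i-\lambda_{i-1}$ for $i\le n$. Identify the indices $1,\dots,m$ with the pairs $(e,\sigma)\in F\times\{\pm1\}$.

The process runs along states $s_0,\dots,s_k$ unless it stops, after which it earns nothing. Each of these states has $n$ scenarios, and $\mathcal P^i$ is the convex hull of the first $i$. At $s_0$, scenario $i$ pays zero and continues with probability $i/n$. At $s_t$, $t\ge1$, the action is $a_t\in\{\pm1\}$, and scenario $i$ pays $-i$ and continues. There are two exceptions when $i=(\{j,j'\},\sigma)$ with $j<j'$:

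- At $s_j$, if $a_j=\sigma$, it pays $-i-di(k-j)$ and stops with probability $d$.
- At $s_{j'}$, it pays $-i+dn\sigma a_{j'}/i$.

If scenario $i$ is used throughout, the action sequence $a$ earns

$$u_i(a)=-ki^2/n+d\sigma a_{j'}\big(1-d\,\mathbf 1\{a_j=\sigma\}\big),$$

where the last term is absent for $i=n$. The last terms for the two signs of an edge sum to $-d^2a_ja_{j'}$. Hence

$$\sum_ic_iu_i(a)=W+d^2\operatorname{cut}(a)/m$$

for an explicitly computable constant $W$. Drawing one index with law $c$ and using it everywhere is admissible. Against this law some best response is deterministic, and so amounts to a sequence $a$. Thus $v^*\le W+d^2\mathrm{MC}/m$.

For the reverse inequality, fix a maximum cut $a$, and let $u(i_0,\dots,i_k)$ be its reward when scenario $i_t$ is used at $s_t$. After $s_0$, the process stops early with probability at most $kd$, and each payment differs from $-i_t$ by at most $dnk$. Therefore $u$ differs from $-(i_0/n)\sum_{t\ge1}i_t$ by at most $2k^2nd=1/(4n)$. It follows that

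$$u(i_0,\dots,i_k)\ge\Big[u_{i_0}(a)+\frac{ki_0^2}{2n}\Big]-\sum_{t=1}^k\frac{i_t^2}{2n}.\tag{17}$$

Indeed, equality holds if all indices agree. Otherwise the left side exceeds the right by at least $\big(\sum_t(i_t-i_0)^2-1\big)/(2n)\ge0$.

Now draw parameters from the law $\mu^*$ of Theorem 3.1. Write each as a convex combination of the scenarios that generate the smallest layer containing it, and draw indices independently from these combinations. This preserves the expected reward and gives $\Pr(i_t\le i)\ge\lambda_i$ for all $t$ and $i$.

The bracket in (17) is within $d$ of $-ki_0^2/(2n)$, so it decreases in $i_0$. Each remaining term also decreases in its index. The expectation of the right side is thus at least its expectation when every index has law $c$, which is $\sum_ic_iu_i(a)$. We conclude that $v^*=W+d^2\mathrm{MC}/m$.

Adding $2n$ to all nonterminal rewards, including those after stopping, and dividing by $2nT$ enforces Assumption 2.2. Inverse polynomial accuracy then determines $\mathrm{MC}$.

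*Part (ii).* For variant (b), the initial state moves to a uniformly random edge. At an edge, $\mathcal P^1=\mathcal P^2$ allows any transition law on its two endpoints. The vertices are risky states as in Example 3.1, and no other state pays. Let $X$ be the random set of vertices paying less than one. The reward is at least the fraction of edges disjoint from $X$, which is

$$1-\frac1{2|F|}\sum_{\{j,j'\}\in F}\big(\mathbf 1\{j\in X\}+\mathbf 1\{j'\in X\}\big)-\frac{\operatorname{cut}(X)}{2|F|}.$$

Since $\Pr(j\in X)\le1/2$, the expectation is at least $1/2-\mathrm{MC}/(2|F|)$. To attain this bound, let $X$ be a uniformly chosen side of a maximum cut, set its rewards to zero, and direct every edge that meets $X$ into $X$. As $\mathrm{MC}\ge|F|/2$, a small constant additive error would beat the ratio $16/17$.

For variant (a), merge the first two steps. Each vertex then has a single history, and the value is unchanged. The initial set of transition laws is an affine image of a cube, so linear programming provides a polynomial separation oracle. □

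## 4. Dependent parameters: discounted infinite-horizon case.

Let $T=\infty$, fix an initial state and a discount factor $\gamma<1$, and scale the rewards to lie in $[0,1-\gamma]$. Define $\mathcal C(\lambda,\rho)$ as before, with $H$ the set of all finite histories. Repeated visits to a state thus have separate, possibly dependent, parameters. As in [22, Section 4], we pass to this case by truncation.

**Theorem 4.1** *Under Assumption 2.1, the discounted game has a saddle point. Given path descriptions and $\varepsilon\in(0,1/2]$, an $\varepsilon$-optimal strategy can be computed in time $\big(NK/(1-\gamma)\big)^{O(\varepsilon^{-1}\log^2K)}$, where $K=1/(\varepsilon\kappa)$.*

**Proof.** Keeping only the first $t$ rewards changes $u$ by at most $\gamma^t$. Admissible laws restrict to admissible laws of the truncated problem. Conversely, a truncated law extends by fixing all later parameters in their innermost sets. Hence the values of the truncated problems converge to $v^*$.

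The space $\Pi^{HR}$ is compact in the product topology, and $\operatorname{val}$ is an infimum of continuous functions. So an optimal strategy exists.

For the adversary, extend the optimal truncated laws and convert them by Lemma 3.1 into feasible random elements of the compact metrizable space $\Xi$. That lemma remains valid because $u$ is a uniform limit of its truncations. A subsequence converges in law. The functions $y_h$ and $u(\pi,\cdot)$ are continuous, so the limit is feasible and holds every strategy to at most $v^*$. Lemma 3.1 converts it into the required law $\mu^*$.

For computation, take $t=\lceil\log(4/\varepsilon)/(1-\gamma)\rceil$ and make one copy of each state per stage. Apply Theorem 3.2 with accuracy $\varepsilon/2$, and act arbitrarily after stage $t$. □

## 5. Concluding remarks.

Without independence, a parameter can no longer be replaced by its mean, because it may be correlated with the probability of reaching the history where it is used. That probability is a single real number. The dynamics translate its logarithm, which is why a number of Fourier coefficients independent of the horizon suffices.

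The exponent in Theorem 3.2 is large, and we do not claim that the algorithm is practical or that the exponent is optimal. We also do not know whether the dependence on $\kappa$ can be removed. Finally, Theorem 3.3(i) uses a growing number of layers, so a fully polynomial scheme for a fixed confidence vector remains possible. The case of two layers, where each marginal constraint bounds the probability of a single event, is closely related to the classical probability bounds of Hailperin [11] and is a natural place to start.

## References

[1] D. Abreu, D. Pearce, and E. Stacchetti, *Toward a theory of discounted repeated games with imperfect monitoring*, Econometrica **58** (1990), 1041–1063.

[2] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, *Price of correlations in stochastic optimization*, Operations Research **60** (2012), 150–162. See also arXiv:0902.1792.

[3] A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan, and A. Durmus, *Dynamic programming for epistemic uncertainty in Markov decision processes*, arXiv:2602.03381, 2026.

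[4] Z. Chen, P. Yu, and W. B. Haskell, *Distributionally robust optimization for sequential decision-making*, Optimization **68** (2019), 2397–2426.

[5] I. Diakonikolas, D. M. Kane, and A. Stewart, *The Fourier transform of Poisson multinomial distributions and its algorithmic applications*, Proceedings of STOC, 2016.

[6] V. Goyal and J. Grand-Clément, *Robust Markov decision processes: Beyond rectangularity*, Mathematics of Operations Research **48** (2023), 203–226.

[7] J. Grand-Clément, *Robust Markov decision processes: An introduction using convex optimization and game theory*, arXiv:2611.06672, 2026.

[8] J. Grand-Clément, N. Si, and S. Wang, *Dynamic programming-compatible uncertainty sets in robust Markov decision processes*, arXiv:2411.08435.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, 1988.

[10] J. Håstad, *Some optimal inapproximability results*, Journal of the ACM **48** (2001), 798–859.

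[11] T. Hailperin, *Best possible inequalities for the probability of a logical function of events*, American Mathematical Monthly **72** (1965), 343–359.

[12] R. M. Karp, *Reducibility among combinatorial problems*, Complexity of Computer Computations, Plenum Press, 1972, pp. 85–103.

[13] G. N. Iyengar, *Robust dynamic programming*, Mathematics of Operations Research **30** (2005), 257–280.

[14] A. Koskela, J. Jälkö, and A. Honkela, *Computing tight differential privacy guarantees using FFT*, Proceedings of AISTATS, 2020.

[15] N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probability Theory and Related Fields **117** (2000), 1–16.

[16] P. Li and Z. Zhou, *Robust Markov decision processes under static model uncertainty*, arXiv:2612.16353, 2026.

[17] S. Mannor, O. Mebel, and H. Xu, *Robust MDPs with k-rectangular uncertainty*, Mathematics of Operations Research **41** (2016), 1484–1509.

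[18] I. Meilijson and A. Nádas, *Convex majorization with an application to the length of critical paths*, Journal of Applied Probability **16** (1979), 671–677.

[19] A. Nilim and L. El Ghaoui, *Robust control of Markov decision processes with uncertain transition matrices*, Operations Research **53** (2005), 780–798.

[20] B. von Stengel, *Efficient computation of behavior strategies*, Games and Economic Behavior **14** (1996), 220–246.

[21] W. Wiesemann, D. Kuhn, and B. Rustem, *Robust Markov decision processes*, Mathematics of Operations Research **38** (2013), 153–183.

[22] H. Xu and S. Mannor, *Distributionally robust Markov decision processes*, Mathematics of Operations Research **37** (2012), 288–300.

[23] P. Yu and H. Xu, *Distributionally robust counterpart in Markov decision processes*, IEEE Transactions on Automatic Control **61** (2016), 2538–2543.
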